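# MDL Clustering of Graphical Models over Partial w-trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of splitting a set of random variables into $k$ clusters with the least increase in description length, when the variables form a graphical model. If the graph is a partial $w$-tree, the worst-case ratio of recursive bisection is exactly $\min(w,k-1)$. On an arbitrary class of graphs, its ratio is bounded if and only if the class excludes a minor, and on planar graphs it is less than 6. For every fixed $w$ we give a polynomial time approximation scheme with $k$ part of the input, and we show that the exact problem is NP-hard for $w=2$. The algorithms are not given the graph. They apply to every submodular criterion with the same conditional independence structure.

---

Many clustering criteria charge $F(A)$ for each cluster $A$, where $F$ is a submodular function on the data set $S$. Narasimhan and Bilmes [13] showed that graph cuts, feature similarity and minimum description length (MDL) all have this form. They proved that recursive bisection, which repeatedly makes the cheapest available split, is within a factor 2 of optimal for $\sum_i F(A_i)$ when $F$ is increasing (see also [22]). The best ratio attainable with polynomially many evaluations of an increasing $F$ is now known to be $4/3$ [5, 17].

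Every clustering pays at least $F(S)$, so a more demanding measure is the excess $\sum_i F(A_i)-F(S)$. For MDL, this is the Kullback–Leibler divergence between the joint distribution and the product of the cluster marginals. Here the guarantee for recursive bisection is only $k-1$ [22]. The problem also contains hypergraph $k$-cut, which has no constant factor approximation under the Exponential Time Hypothesis [5, 6].

The MDL criterion comes from a probability model, and such models are usually graphical. In this paper, we ask how the graph of the model governs the difficulty of clustering its variables. The usual dynamic programming over a tree decomposition does not apply, because optimal clusters need not be connected and the entropy of a cluster is not a sum of local terms. We show that the graph nevertheless controls the problem. Treewidth gives the exact ratio of recursive bisection (Proposition 4), and clique minors decide whether this ratio is bounded (Corollary 7). On partial $w$-trees the excess can be approximated within $1+\varepsilon$ (Proposition 14), although it cannot be minimized exactly in polynomial time unless P = NP (Proposition 15).

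## 1 Background and Notation

Throughout, $|S|=n$ and $F:2^S\to\mathbb R$ is submodular with $F(\emptyset)=0$. It need not be increasing. We write $F(A\mid Z)=F(A\cup Z)-F(Z)$. For pairwise disjoint sets, let

$$C(A_1,\dots,A_m\mid Z)=\sum_i F(A_i\mid Z)-F(A_1\cup\dots\cup A_m\mid Z),$$

and let $I(A;B\mid Z)=C(A,B\mid Z)$. An empty $Z$ is omitted, and $f(X)=I(X;S\setminus X)$. A $k$-clustering is a partition $P$ into $k$ nonempty sets, and its cost is $C(P)$.

**Problem 1.** *Given $F$ and $2\le k\le n$, find a $k$-clustering of $S$ of least cost. We denote this cost by $\mathsf{OPT}$.*

When $F(S)\ge0$, any ratio proved for this problem also holds for $\sum_iF(A_i)$. As in [13], $F$ is given by an oracle. Running times count oracle calls and arithmetic operations, and we freely use polynomial time submodular minimization [19].

**Lemma 1.** *The function $C$ has the following properties.*

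*(a) $C(A_1,\dots,A_m\mid Z)=C(A_1,\dots,A_j\mid Z)+C(A_1\cup\dots\cup A_j,A_{j+1},\dots,A_m\mid Z)$.*

*(b) It is nonnegative, and it does not increase when elements are deleted from some $A_i$.*

*(c) It does not increase when elements are moved from some $A_i$ to $Z$.*

*Proof.* Part (a) is an identity. Submodularity gives $I\ge0$, and (a) then gives $C\ge0$. Deleting $X$ from $A_1$ lowers $C$ by $I(X;A_2\cup\dots\cup A_m\mid Z\cup(A_1\setminus X))$. Moving $X$ from $A_1$ to $Z$ lowers it by $\sum_{i\ge2}I(X;A_i\mid Z)$. □

In particular, splitting a cluster into $A$ and $B$ adds $I(A;B)$ to the cost, and merging clusters never adds anything. We also use the chain rule

$$I(A;B\cup B'\mid Z)=I(A;B\mid Z)+I(A;B'\mid Z\cup B).$$

### 1.1 Criteria that respect a graph

**Definition 2.** *The function $F$ respects a graph $G$ on $S$ if $I(A;B\mid Z)=0$ for all disjoint $A,B,Z$ such that every path from $A$ to $B$ meets $Z$.*

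For the MDL criterion, $F$ is entropy and this is the global Markov property. For the feature-similarity criterion, $F(A)$ is the total weight of the features held by members of $A$. It respects $G$ if the holders of each feature induce a connected subgraph. The graph-cut criterion is the case in which the features are the edges.

Let $N(X)$ be the set of neighbors of $X$ outside $X$. If $F$ respects $G$, the chain rule gives

$$f(X)=I(X;N(X)).\tag{1}$$

It is immediate from the definition that the following operations preserve the property:

1. adding edges;
2. contracting an edge and treating its ends as one element;
3. deleting $Z$ from the graph and passing to $F(\cdot\mid Z)$;
4. deleting a *simplicial* vertex, that is, one whose neighbors are pairwise adjacent, and restricting $F$ to the other vertices.

For the last operation, observe that any path through the deleted vertex can be shortcut.

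### 1.2 Graph classes

For $w\ge1$, a *partial $w$-tree* is a graph of treewidth at most $w$. Equivalently, it is a subgraph of a chordal graph whose cliques have at most $w+1$ vertices. This class is closed under minors, and every chordal graph has a simplicial vertex [9].

Let $d(G)$ be the least $d$ such that every minor of $G$ has a vertex of degree at most $d$. Then $d(G)\le w$ for partial $w$-trees, and $d(G)\le5$ for planar graphs. If $G$ has no $K_h$ minor, then $d(G)=O(h\sqrt{\log h})$ [10, 21].

## 2 Recursive Bisection

Recursive bisection starts from $\{S\}$ and performs $k-1$ splits. Each time, it chooses a cheapest split of a current cluster, which can be found with Queyranne's algorithm [16].

### 2.1 Partial w-trees

We compare the algorithm with an arbitrary clustering by taking the graph apart at simplicial vertices. If such a vertex is weakly attached, the algorithm has already cut it off. If it is strongly attached, the other clustering pays for it.

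**Lemma 3.** *Suppose that $F$ respects a partial $w$-tree, and let $\theta\ge0$. Let $R$ be obtained from $\{S\}$ by splits of cost at most $\theta$, and suppose that every split of a cluster of $R$ costs at least $\theta$. Then every clustering $P$ satisfies*

$$\theta(|R|-1)-C(R)\ \ge\ \theta(|P|-1)-w\,C(P).$$

*Proof.* For a nonempty union $V$ of clusters of $R$, let $R_V$ be the set of these clusters, and put

$$\Phi(V)=\theta(|R_V|-1)-C(R_V).$$

Intersect with $V$ the splits that produced $R$. Exactly $|R_V|-1$ of them keep two nonempty sides. These produce $R_V$, and each costs at most $\theta$. Therefore $\Phi(V)\ge0$. In particular the lemma holds for $\theta=0$, so assume $\theta>0$.

We prove a more general statement. Let $V$ be as above and let $\mathcal K$ be a partition of $V$. Suppose that $F$, with each member of $\mathcal K$ treated as one element, respects a partial $w$-tree $H$ on $\mathcal K$. Then every partition $P$ of $V$ into unions of members of $\mathcal K$ satisfies

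$$\Phi(V)\ge\theta(|P|-1)-w\,C(P).\tag{2}$$

We use induction on $|\mathcal K|+|P|$. The case $|P|=1$ is $\Phi(V)\ge0$. Otherwise, add edges to make $H$ chordal with cliques of size at most $w+1$, and let $K$ be a simplicial vertex. If a neighbor of $K$ lies in the same cluster of $P$, contract that edge and apply induction. We may therefore assume that all of its at most $w$ neighbors lie in other clusters. Put $\varphi=I(K;V\setminus K)=I(K;N(K))$.

1. Suppose $\varphi\ge\theta$. Then $K$ has a neighbor. Merge the cluster containing $K$ with the $j\le w$ clusters containing its neighbors. This lowers $|P|$ by $j$. By Lemma 1, it lowers $C(P)$ by at least $I(K;N(K))\ge\theta$. The right side of (2) does not decrease, and induction applies.

2. Suppose $\varphi<\theta$. If $K$ split a cluster of $R$, that split would cost at most $\varphi$. Hence $K$ is a union of clusters of $R$, and so is $V'=V\setminus K$. Let $P'$ be the restriction of $P$ to $V'$. Since $K$ is simplicial, induction applies to $V'$. Together with Lemma 1(a) and $\Phi(K)\ge0$, it gives
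$$\Phi(V)=\Phi(K)+\Phi(V')+\theta-\varphi\ \ge\ \theta(|P'|-1)-w\,C(P')+\theta-\varphi .$$
If $K$ is a whole cluster of $P$, then $|P'|=|P|-1$ and $C(P')=C(P)-\varphi$, so (2) follows from $w\ge1$. If it is not, then $|P'|=|P|$ and $C(P')\le C(P)$, so (2) follows from $\varphi<\theta$. □

**Proposition 4.** *If $F$ respects a partial $w$-tree, recursive bisection has cost at most $\min(w,k-1)\cdot\mathsf{OPT}$. For all $w$ and $k$, this ratio is best possible, even for the MDL criterion.*

*Proof.* Let $\theta$ be the largest cost among the $k-1$ splits, and let $R$ be the clustering just before a split of this cost. By Lemma 3, the total cost is at most

$$C(R)+\theta(k-|R|)\le w\cdot\mathsf{OPT}.$$

While there are fewer than $k$ clusters, some optimal cluster $A$ splits one of them, at cost at most $f(A)\le\mathsf{OPT}$. This gives the bound $k-1$.

For the lower bound, first let $k=w+1$ and $0<\delta<1$. Let $(b_0,\dots,b_w)$ be a uniformly random bit string of even parity. Let $Y_1,\dots,Y_w$ be bits of entropy $1-\delta$, independent of each other and of the $b_i$. Put

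$$X_0=(b_0,Y_1,\dots,Y_w),\qquad X_i=b_i\quad(1\le i\le w).$$

The entropy of the $2w+1$ variables $X_i,Y_i$ respects the partial $w$-tree in which the $X_i$ form a clique and each $Y_i$ is adjacent only to $X_0$.

Separating all the $X_i$, and leaving the $Y_i$ with $X_0$, costs 1. While the $X_i$ are together, any split that separates them costs at least 1, and splitting off $j$ of the $Y_i$ costs $j(1-\delta)$. The algorithm therefore removes the $Y_i$ one at a time and pays $w(1-\delta)$.

For smaller $k$, use this example with $k-1$ in place of $w$. For larger $k$, add $k-w-1$ constant variables, which the algorithm splits off first at no cost. □

In particular, recursive bisection is optimal on forests for every $k$.

### 2.2 Graphs with an excluded minor

**Lemma 5.** *Suppose that $F$ respects $G$, and let $d=d(G)$. For every clustering $P=\{A_1,\dots,A_k\}$ there are nonempty sets $K_i\subseteq A_i$ with $\sum_i f(K_i)\le(d+1)\,C(P)$.*

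*Proof.* Contract each connected component of each cluster. The resulting minor has a vertex of degree at most $d$. Call this component $K_1$ and its cluster $A_1$. Delete all components of $A_1$, and repeat. With this numbering, $N(K_i)$ avoids $A_i$ and meets at most $d$ clusters $A_j$ with $j>i$.

Color the indices greedily from $k$ down to 1 with $d+1$ colors, so that $i$ differs from each such $j$. Fix a color class $J$. List the clusters outside $J$ first, and then those in $J$ by increasing index. For $i\in J$, the set $N(K_i)$ lies in the union $E_i$ of the clusters listed before $A_i$. By (1) and Lemma 1,

$$\sum_{i\in J}f(K_i)\le\sum_{i\in J}I(A_i;E_i)\le C(P).$$

Now sum over the colors. □

**Proposition 6.** *If $F$ respects $G$, recursive bisection has cost at most $(1-1/k)(d(G)+1)\,\mathsf{OPT}$. If $G$ has a $K_{2w+1}$ minor, there are entropy functions respecting $G$ on which its ratio is at least $w(1-\delta)$, for any $\delta>0$ and a suitable $k$.*

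*Proof.* Apply Lemma 5 to an optimal clustering, and renumber so that $f(K_1)\le\dots\le f(K_k)$. Before the $i$th split there are $i$ clusters. The sets $K_1,\dots,K_i$ are disjoint and do not cover $S$, so they are not all unions of clusters. Hence the $i$th split costs at most $f(K_i)$. Summing over $i<k$ gives the upper bound.

For the lower bound, assign the $2w+1$ variables from Proposition 4 to the branch sets of the minor. Append two new independent fair bits to each variable, and place a copy of the result at every vertex of its branch set. Let the other $t$ vertices be constant, and take $k=w+1+t$.

For any $Z$, the branch sets that avoid $Z$ lie in a single component of $G-Z$. Every other component is determined by $Z$, so the entropy respects $G$. Splitting a branch set costs at least 2. The algorithm therefore removes the constants and then behaves as in Proposition 4, while $\mathsf{OPT}\le1$. □

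**Corollary 7.** *Recursive bisection has a bounded ratio on the graphical models over a class of graphs if and only if some fixed complete graph is a minor of no graph in the class. On planar graphs the ratio is less than 6.*

## 3 Adding a Few Clusters

The approximation scheme has two parts. This section treats the case in which a given clustering needs only a bounded number of additional clusters. We assume that $F$ respects a graph $G$ with $d(G)\le d$, and we put $\gamma=3d+4$.

### 3.1 An information inequality

For $k$ bits of even parity, $\sum_i f(A_i)=k$ while $C(P)=1$. The next lemma shows that no grouping of the variables in our models can behave like this, however scattered the groups are.

**Lemma 8.** *Every clustering $P$ satisfies $\sum_{A\in P}f(A)\le\gamma\,C(P)$.*

*Proof.* List the connected components of the clusters as $K_1,\dots,K_\ell$, so that each is adjacent to at most $d$ earlier ones. This is possible because contracting them gives a minor of $G$. Put $V_t=K_1\cup\dots\cup K_t$ and

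$$m_t=I(K_t;V_{t-1}\mid S\setminus V_t)=F(K_t\mid S\setminus V_t)-F(K_t\mid S\setminus K_t).$$

The first terms on the right sum to $F(S)$. The components of a cluster $A$ are separated from each other by $S\setminus A$, so $F(A\mid S\setminus A)=\sum_{K_t\subseteq A}F(K_t\mid S\setminus K_t)$. Since $f(A)=F(A)-F(A\mid S\setminus A)$, we obtain

$$\sum_{A\in P}f(A)=C(P)+\sum_t m_t.\tag{3}$$

Let $X$ contain each cluster independently with probability $p=1/(d+1)$. Let $O_t$ be the part of $V_{t-1}$ that lies on the opposite side of $\{X,S\setminus X\}$ from $K_t$. Conditioning on $K_\ell,K_{\ell-1},\dots$ in turn, the chain rule gives

$$C(P)\ge f(X)=\sum_t I(K_t;O_t\mid S\setminus V_t).$$

If $O_t$ contains all earlier neighbors of $K_t$, then the $t$th term equals $m_t$, because $F$ respects $G$. These neighbors lie in clusters other than that of $K_t$. The event therefore has probability at least $p(1-p)^d\ge1/(3d+3)$. Taking expectations gives $\sum_t m_t\le(3d+3)C(P)$, and (3) completes the proof. □

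### 3.2 Growing a cluster from a small seed

Fix $B\subseteq S$, a set $T\subseteq B$ of terminals, and $\eta>0$. Write $g(X)=I(X;B\setminus X)$. For $X\subseteq B\setminus T$, let $M(X)$ be the smallest minimizer of $g$ among the sets between $X$ and $B\setminus T$, and let $\rho(X)=g(M(X))$. By submodularity, $M(X)$ is unique and increases with $X$.

Call $U\subseteq B\setminus(T\cup X)$ *light given $X$* if

$$I(U;B\setminus(X\cup U)\mid X)\le\eta .$$

By Lemma 1(c), for $X\subseteq X'\subseteq B\setminus T$,

$$U\text{ light given }X\quad\Longrightarrow\quad U\setminus X'\text{ light given }X'.\tag{4}$$

> **Data:** $B$, $T$, $\eta$ and a seed $Q\subseteq B\setminus T$
> $X\leftarrow M(Q)$;
> **while** some nonempty $U$ is light given $X$ **do**
>   output a nonempty $Y\subseteq U$ minimizing $g(Y)$;
>   $X\leftarrow M(X\cup U)$;
> **end**
> output $X$;

**Algorithm 1:** Listing candidate clusters

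Each step needs at most $n$ submodular minimizations. Call $X$ *closed* if $M(X)=X$ and no nonempty set is light given $X$. The final $X$ is closed. By (4) and the monotonicity of $M$, it is contained in every closed superset of $Q$. It is therefore the least closed superset of $Q$, which we denote by $\mathrm{cl}(Q)$.

**Lemma 9.** *Let $q\ge2$ be an integer, let $\Delta>0$, and put $\eta=2\gamma\Delta/q$. If $A\subseteq B\setminus T$ satisfies $f(B)+g(A)\le\Delta$, then $A\subseteq\mathrm{cl}(Q)$ for some $Q\subseteq A$ with $|Q|<q(q+3)$.*

*Proof.* Take a minimal $Q\subseteq A$ with $A\subseteq\mathrm{cl}(Q)$. Then $v\notin\mathrm{cl}(Q-v)$ for each $v\in Q$. Suppose that $|Q|\ge q(q+3)$, and put $\delta=\Delta/(q(q+2))$.

Starting from $Q_0=\emptyset$, add an element of $Q$ whenever doing so raises $\rho(Q_0)$ by more than $\delta$. Since $0\le\rho(Q_0)\le g(A)\le\Delta$, this ends with $|Q_0|\le q(q+2)$. Choose distinct $v_1,\dots,v_q\in Q\setminus Q_0$, and let $Y_j=M(Q_0+v_j)$. On the sets between $Q_0$ and $B\setminus T$, the function $e(Y)=g(Y)-\rho(Q_0)$ is nonnegative and submodular, and hence subadditive. Also $e(Y_j)\le\delta$.

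Let $L_j=Y_1\cup\dots\cup Y_j$ and $L=L_q$. Let $Z=\bigcup_{j\ge2}(Y_j\cap L_{j-1})$ be the set of elements that lie in at least two of the $Y_j$. Then $e(L)\le q\delta$, and

$$e(Z)\le\sum_{j\ge2}\big[e(Y_j)+e(L_{j-1})-e(L_j)\big]\le q\delta .$$

The sets $U_j=Y_j\setminus Z$ are disjoint. Every $Y_i$ with $i\ne j$ lies in $\mathrm{cl}(Q-v_j)$. Therefore $Z\subseteq\mathrm{cl}(Q-v_j)$, and $v_j\in U_j$.

Up to a constant, $e(Y)$ is the sum of $F(Y)$ and the submodular function $F(B\setminus Y)$. Hence

$$C(U_1,\dots,U_q\mid Z)\le\sum_j e(Z\cup Y_j)-(q-1)e(Z)-e(L)\le q(q+1)\delta .$$

By Lemma 1, we also have

$$I(L\setminus Z;S\setminus L\mid Z)\le f(L)\le f(B)+g(L)\le\Delta+q\delta .$$

Adding these bounds gives $C(U_1,\dots,U_q,S\setminus L\mid Z)\le2\Delta$.

Now apply Lemma 8 to $F(\cdot\mid Z)$ on $G-Z$. It yields an index $j$ with $I(U_j;S\setminus(Z\cup U_j)\mid Z)\le\eta$. Thus $U_j$ is light given $Z$. By (4), it is contained in the closed set $\mathrm{cl}(Q-v_j)$. This contradicts $v_j\in U_j$. □

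The closure may extend beyond the cluster we are looking for. In that case one of the other outputs is nearly as good.

**Lemma 10.** *Let $\{A_1,\dots,A_r\}$ be a cheapest $r$-clustering of $B$, with $r\ge2$ and cost $c$. Let $T$ consist of one element $t_j\in A_j$ for each $j\ge2$, and suppose that $Q\subseteq A_1\subseteq\mathrm{cl}(Q)$. Then some output of Algorithm 1 is a cluster of an $r$-clustering of $B$ of cost at most $c+3\eta$.*

*Proof.* If $A_1\subseteq Y\subseteq B\setminus T$, the clustering $\{Y,A_2\setminus Y,\dots,A_r\setminus Y\}$ costs at most $g(Y)+C(A_2,\dots,A_r)$. Optimality gives $g(Y)\ge g(A_1)$. For $X\subseteq A_1$, take $Y=M(X)\cup A_1$. Submodularity then gives $g(M(X)\cap A_1)\le g(M(X))$, and so $M(X)\subseteq A_1$.

If every light set used by the algorithm lies in $A_1$, the last output is therefore $A_1$. Otherwise, let $U$ be the first that does not. Renumber so that $U$ meets $A_2$. For $j\ge2$, put $U_j=A_j\cap U$ and $W_j=A_j\setminus U$, so that $t_j\in W_j$. Let $U'=\bigcup_{j\ge3}U_j$ and $W'=\bigcup_{j\ge3}W_j$. By (4),

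$$I(U_2\cup U';W_2\cup W'\mid A_1)\le\eta.\tag{5}$$

Together with submodularity, this gives

$$F(W_2\mid A_1)\le F(W_2\mid A_1\cup U_2)+\eta\le F(W_2\mid U_2)+\eta,$$

$$F(U'\mid A_1)\le F(U'\mid A_1\cup W')+\eta\le\sum_{j\ge3}F(U_j\mid W_j)+\eta .$$

Let $A'=A_1\cup W_2\cup U'$. Since $F(A')\le F(A_1)+F(W_2\mid A_1)+F(U'\mid A_1)$, the $r$-clustering $\{A',U_2,W_3,\dots,W_r\}$ costs at most $c+2\eta$.

Let $Y\subseteq U$ be the set output for $U$. Replace $A'$ and $U_2$ by $(A'\cup U_2)\setminus Y$ and $Y$. The former contains $t_2$, so we still have $r$ clusters. The new split of $A'\cup U_2$ costs at most

$$g(Y)\le g(U_2)=I(U_2;A')+I(U_2;W'\mid A')\le I(U_2;A')+\eta,$$

where the last step uses (5) and Lemma 1(c). The replacement therefore adds at most $\eta$. □

**Corollary 11.** *Let $R$ be a clustering with $k-m$ clusters, where $m\ge1$, and let $c_R$ be the least cost of a $k$-clustering refining $R$. Given a positive $\Delta_0\ge c_R$ and $0<\alpha\le1$, we can find a $k$-clustering of cost at most $c_R+\alpha\Delta_0$ in time $n^{O(m^3\gamma^2/\alpha^2)}$.*

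*Proof.* Put $\Delta=2\Delta_0$, $q=\lceil12\gamma m/\alpha\rceil$ and $\eta=2\gamma\Delta/q$. Run Algorithm 1 for every current cluster $B$, every $T$ with $1\le|T|\le m$, and every seed of size less than $q(q+3)$. Branch on splitting off each nonempty output. After $m$ levels, return the cheapest clustering found.

Suppose that the best $k$-clustering $P$ refining the current clustering costs at most $\Delta$. It divides some current cluster $B$ into $A_1,\dots,A_r$ with $2\le r\le m+1$, and this is a cheapest $r$-clustering of $B$. Moreover,

$$f(B)+g(A_1)=C(A_1,B\setminus A_1,S\setminus B)\le C(P)\le\Delta .$$

By Lemmas 9 and 10, some branch raises the cost of the best refinement by at most $3\eta\le\alpha\Delta_0/m$. Along such branches this cost never exceeds $c_R+\alpha\Delta_0\le\Delta$, so the argument applies at all $m$ levels. □

## 4 Principal Partitions and Approximations

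Call a clustering *$\lambda$-optimal* if it minimizes $C(P)-\lambda|P|$ over clusterings of all sizes. We use the following result of Narayanan [14, 15] (see [5, Theorem 2.1]). In polynomial time one can compute clusterings $P_1,\dots,P_l$ and numbers $-\infty=\lambda_0\le\lambda_1\le\dots\le\lambda_l=\infty$ with these properties:

- $P_1=\{S\}$, and $P_l$ consists of singletons.
- Each $P_{i+1}$ is obtained from $P_i$ by partitioning one cluster.
- $P_i$ is $\lambda$-optimal for all real $\lambda\in[\lambda_{i-1},\lambda_i]$.

Merging clusters cannot improve a $\lambda$-optimal clustering. Hence any $j\ge1$ of its clusters satisfy

$$C(A_1,\dots,A_j)\le\lambda(j-1).\tag{6}$$

A member of the sequence with $k$ clusters is optimal. If there is none, let $P^-$ and $P^+$ be the consecutive members with $|P^-|<k<|P^+|$. Both are $\lambda$-optimal for one value $\lambda\ge0$, and every clustering $P$ satisfies

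$$C(P)\ge C(P^-)+\lambda(|P|-|P^-|).\tag{7}$$

For the rest of this section, $F$ respects a partial $w$-tree.

### 4.1 Splitting along separators

**Lemma 12.** *Suppose that $B\subseteq S$ meets at least $s\ge1$ clusters of $P^+$. In time $n^{w+O(1)}$ we can find nonempty sets $D_1,\dots,D_j\subseteq B$, contained in distinct clusters of $P^+$, such that $s\le j<2s$ and*

$$C\Big(D_1,\dots,D_j,\ B\setminus\bigcup_iD_i\Big)\le\lambda(j+w).$$

*Proof.* Call a pair $(X,N)$ of disjoint sets a *separation* if $|N|\le w+1$ and $I(X;S\setminus(X\cup N)\mid N)=0$. Let $j(X,N)$ count the clusters of $P^+$ that meet $X\cap B$ and avoid $N$. We first show that some separation has $s\le j(X,N)<2s$.

Take a nice tree decomposition of width at most $w$ [9]. Its root and leaf bags are empty. Each inner node either has one child whose bag differs from its own by one vertex, or has two children with the same bag as its own. A node gives a separation in which $N$ is its bag and $X$ consists of the other vertices in the bags below it. The count is 0 at the leaves and at least $s$ at the root. At a node with one child it exceeds the child's count by at most 1, and at a node with two children it is at most the sum of their counts. A lowest node with count at least $s$ therefore has count less than $2s$.

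To find such a separation without the graph, try every $N$. The sets $X$ for which $(X,N)$ is a separation are the zeros of a nonnegative symmetric submodular function on $S\setminus N$. They form a Boolean algebra, whose atoms can be found by submodular minimization. Discard the atoms with count at least $2s$. If a remaining atom has count at least $s$, take it. Otherwise, add the remaining atoms one at a time until the count of their union reaches $s$. This succeeds for the bag found above.

Let $D_1,\dots,D_j$ be the intersections of the counted clusters with $X\cap B$, and let $D$ be their union. Let $E$ be the union of the at most $w+1$ clusters of $P^+$ that meet $N$. Then $B\setminus D\subseteq E\cup(S\setminus X)$. Since $N\subseteq E$, Lemma 1 gives $I(D;S\setminus(X\cup E)\mid E)=0$. It follows that $I(D;B\setminus D)\le I(D;E)$. The cost in the statement is therefore at most $C(D_1,\dots,D_j,E)$. By Lemma 1 and (6), this is at most $\lambda(j+w)$. □

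**Corollary 13.** *Let $m'=k-|P^-|$. In time $n^{w+O(1)}$ we can find a $k$-clustering of cost at most $\mathsf{OPT}+\lambda w\log_2(2m')$.*

*Proof.* Start from $P^-$, and let $B$ be the cluster that $P^+$ divides. Let $t$ be the number of clusters still needed. Initially $t=m'$, and $B$ meets more than $t$ clusters of $P^+$.

While $t>0$, apply Lemma 12 with $s=\lceil t/2\rceil$, and split $D_1,\dots,D_j$ off from $B$. We have $t/2\le j\le t$. The remainder of $B$ meets more than $t-j$ clusters of $P^+$, so it is nonempty and we can continue with it. There are at most $\log_2(2m')$ rounds. The final cost is at most $C(P^-)+\lambda m'+\lambda w\log_2(2m')$, and (7) gives the claim. □

### 4.2 The approximation scheme

The error in Corollary 13 is negligible unless only a few of the required splits are expensive. In that case the principal sequence supplies the cheap splits, and Corollary 11 supplies the others.

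**Proposition 14.** *Suppose that $F$ respects some partial $w$-tree. Given $w$, $k$, $0<\varepsilon\le1/2$ and an oracle for $F$, a $k$-clustering of cost at most $(1+3\varepsilon)\,\mathsf{OPT}$ can be found deterministically in time $n^{\mathrm{poly}(w/\varepsilon)}$. The exponent does not depend on $k$.*

*Proof.* Let $b$ be the cost of recursive bisection, so that $\mathsf{OPT}\le b\le w\cdot\mathsf{OPT}$. We may assume that $b>0$ and that no member of the principal sequence has $k$ clusters. Then $\lambda>0$, since otherwise $C(P^+)=0$ and hence $\mathsf{OPT}=0$.

Let $R$ be an $\varepsilon\lambda$-optimal member of the sequence that comes no later than $P^-$, and put $m=k-|R|\ge m'$. The optimality of $R$ gives

$$\mathsf{OPT}\ge C(R)+\varepsilon\lambda m\ge\varepsilon\lambda m .$$

If $w\log_2(2m)\le\varepsilon^2m$, Corollary 13 therefore gives cost at most $(1+\varepsilon)\mathsf{OPT}$.

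Otherwise, $m=O(w\varepsilon^{-2}\log(w/\varepsilon))$. Let $P'$ be the common refinement of $R$ and an optimal $k$-clustering. By (6) for $R$ and Lemma 1(b), dividing a set into $j$ pieces along $R$ costs at most $\varepsilon\lambda(j-1)$. Using (7) as well, we obtain

$$C(P')\le\mathsf{OPT}+\varepsilon\lambda(|P'|-k)\le\mathsf{OPT}+\varepsilon\,C(P').$$

Merge pieces of $P'$ within clusters of $R$ until $k$ clusters remain. This shows that

$$c_R\le\frac{\mathsf{OPT}}{1-\varepsilon}\le(1+2\varepsilon)\mathsf{OPT}\le2b .$$

Apply Corollary 11 with $d=w$, $\Delta_0=2b$ and $\alpha=\varepsilon/(2w)$. It returns a clustering of cost at most $c_R+\varepsilon\,\mathsf{OPT}$ within the stated time. □

## 5 Hardness on Partial 2-trees

**Proposition 15.** *Problem 1 is NP-hard for feature-similarity criteria with polynomially bounded integer weights that respect a partial 2-tree. The same holds for the MDL criterion.*

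*Proof.* We reduce from deciding whether a graph $H=(V,E)$ has a clique of size $q\ge3$. We may assume that $|E|\ge\binom q2$. Let

$$S=E\cup\{u,v\},\qquad k=|E|-\binom q2+3 .$$

Each $z\in V$ gives a feature of weight 1, held by $v$ and by the edges at $z$. One more feature has weight $q$, and it is held by $u$ and by all edges. The criterion respects the complete bipartite graph between $\{u,v\}$ and $E$, which is a partial 2-tree. Replacing each unit of weight by an independent fair bit makes it an entropy function.

Put $a=(k-2)(q+2)$. We claim that $\mathsf{OPT}\le a+q-2$ if and only if $H$ has a $q$-clique. Given a clique, put its edges in one cluster and make all other elements singletons. This $k$-clustering costs $a+q-2$.

Conversely, consider a $k$-clustering of cost at most $a+q-2$. If $v$ were not alone, its cluster would hold every feature, and the cost would be at least $(k-1)q+2(k-2)=a+q$. So $v$ is alone. Let the cluster of $u$ contain $y_0$ edges covering $x_0$ vertices. For $1\le i\le k-2$, let the $i$th remaining cluster contain $y_i+1$ edges covering $x_i+2$ vertices. The cost is $a+\sum_ix_i$, so $\sum_ix_i\le q-2$.

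The function $\psi(x)=\binom{x+2}2-1$ is increasing, and $\psi(x+x')=\psi(x)+\psi(x')+xx'$. We have $y_i\le\psi(x_i)$, and this is strict for $i=0$ unless $x_0=0$. Counting edges gives

$$\psi(q-2)=\sum_iy_i\le\sum_i\psi(x_i)\le\psi(q-2).$$

Equality forces a single $x_i$ to be nonzero, with $i\ge1$, $x_i=q-2$ and $y_i=\psi(q-2)$. That cluster consists of $\binom q2$ edges on $q$ vertices. □

The costs in this reduction are polynomially bounded integers. Hence the running time in Proposition 14 cannot be made polynomial in both $n$ and $1/\varepsilon$ unless P = NP. Observe also that the clique cluster is an independent set in the graph of the model, so disconnected clusters cannot be avoided.

## 6 Prior Work

The closest results for graphical models concern trees. For a Markov chain on a tree, the minimum of $C(P)/(|P|-1)$ is the least mutual information across an edge [2, 7]. Chan et al. [3] describe the corresponding clusters. Lemma 3 with $R=\{S\}$ extends the lower bound in that formula to partial $w$-trees, with a factor $1/w$. The sum $\sum_t m_t$ in (3) is Han's dual total correlation of the clusters [8]. It is always at most $(k-1)C(P)$ (see [2]), and Lemma 8 removes the dependence on $k$.

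For the graph-cut criterion, Bateni, Farhadi and Hajiaghayi [1] gave an approximation scheme on all minor-free graphs, using separators to find splits of low cost per cluster. Section 4.1 uses the same idea. For graph cuts, however, clusters can be taken to be connected, and a bounded number of clusters can be found exactly. The first fact fails here, and Section 3 replaces the second. For an exact algorithm for general submodular functions with $k=5$, see [11].

Several other ingredients are borrowed. Comparing greedy splits with a sorted list of cuts goes back to Saran and Vazirani [18], and interpolating between principal partitions to Narayanan, Roy and Patkar [15]. Recovering a cluster as a minimum cut between small terminal sets is the approach of Chandrasekaran and Chekuri [4] to hypergraph $k$-cut, and Algorithm 1 adds the light sets to it. Finding small separators from the oracle follows [12]. The lifting of a function along a minor in Proposition 6 also appears, for another purpose, in [20].

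## 7 Conclusions

We have shown that conditional independence governs the approximability of MDL clustering, even when the graph is unknown. Recursive bisection is optimal on forests and has ratio exactly $\min(w,k-1)$ on partial $w$-trees. Its ratio is bounded precisely on the classes that exclude a minor. On partial $w$-trees, the problem has an approximation scheme for every fixed $w$ and is NP-hard for $w\ge2$.

Two questions remain open. For graphs without a $K_h$ minor, we have only placed the ratio of recursive bisection between $\Omega(h)$ and $O(h\sqrt{\log h})$. We also do not know whether the approximation scheme extends to these graphs. Section 3 already applies to them, so the missing step is a substitute for Lemma 12.
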